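\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ch}{\mathsf T}
\newcommand{\KS}{\operatorname{KS}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\newcommand{\ALG}{\texttt{Cheb-TD}}
\newcommand{\LTD}{\texttt{Linear-TD}}
\newcommand{\LCTD}{\texttt{Linear-CTD}}
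\allowdisplaybreaks

\title{Distributional TD Learning at Nearly the Cost of\\ Classic TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of distributional temporal difference (TD) learning with function approximation. With linear features, the sample bounds for the return distribution are known to match those for its mean. The algorithms, however, update $K$ linear predictors per transition, where $K$ is polynomial in the horizon and the inverse accuracy. We show that $1+\log K$ updates on average suffice, with no loss in the minimax sample complexity and no smoothness or realizability assumption. Our algorithm learns the Chebyshev moments of the return and updates the $j$-th moment with probability $1/j$. It rests on a conservation law: for every Markov decision process and every feature map with an intercept, the variances $\sigma_j^2$ of the TD errors of these moments satisfy $\sum_j\sigma_j^2/j\le\frac12\log(1/\gamma)$, where $\gamma$ is the discount factor. The logarithmic overhead extends to nonlinear function classes through a reduction to online regression, and to the Kolmogorov distance when the returns are realizable and have bounded densities. Thus the whole return distribution can be learned with the samples, and up to logarithms the time, that TD learning needs for the value function in the worst case.
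\end{abstract}

\section{Introduction}

Distributional policy evaluation \cite{bdm17,bdr23} asks for the law of the discounted return of a policy in a Markov decision process (MDP). This law determines tail probabilities, quantiles and risk measures, none of which can be read from the value function. The standard streaming method is distributional temporal difference (TD) learning, which replaces the single prediction of classic TD learning \cite{sutton88} by $K$ predictions, or \emph{heads}.

Recent work shows that the extra heads need no extra data. This was proved for tabular problems in \cite{rowland24,peng24}. Peng, Jin, Zhang and Zhang \cite{peng25} extended it to linear function approximation: the sample bound of their algorithm \LCTD{} does not grow with $K$, and it has the same form as the bound for classic linear TD learning (\LTD) in \cite{samsonov24}. Jin et al.\ \cite{jin25} sharpened it by variance reduction.

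These results count samples only. With $d$ features, \LTD{} spends $O(d)$ operations per transition, which is the main reason to use it. \LCTD{} spends order $dK$. For Wasserstein accuracy $\eps$ at horizon $H=(1-\gamma)^{-1}$, the analysis in \cite{peng25} needs $K\simeq H^3/\eps^2$. No fixed grid can do with fewer than order $H/\eps$ atoms, since a deterministic return may fall midway between two of them. The distribution therefore remains polynomially more expensive than the mean, and we ask: \emph{With function approximation, can the return distribution be learned with both the samples and the computation needed for its expectation?}

We show that it can, up to logarithmic factors in the computation. The idea is to update fine-scale features of the distribution rarely. A hint appears in the experiments of \cite{peng25}. Their unpreconditioned baseline moves fine scales far more slowly than coarse ones, yet it needed nearly the same number of iterations for every $K$ tested. To turn slow updates into skipped updates, we must overcome two obstacles. The TD target of a coarse head must be computable without evaluating the fine heads, and the noise created by skipping must not accumulate across scales. Chebyshev moments resolve both.

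\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\simeq b$ if also $b\lesssim a$. The symbol $\widetilde O$ hides logarithms, which are natural. The Euclidean norm is $|\cdot|$. We put $\ell=\log(eK)$ and
\[
\|x\|_{(\beta)}^2=\sum_{j=1}^K j^{-1-\beta}x_j^2,\qquad x\in\R^K,\quad\beta\in[0,1].
\]
A subscript $\mu$ on a norm or distance denotes its root mean square over states $s\sim\mu$. As a superscript, $\pi$ is the policy. Running times count arithmetic operations, comparisons, roundings, elementary function evaluations and uniform random draws.

\paragraph{Contributions.}
On the algorithmic side, we introduce Chebyshev TD learning (\ALG). It maintains $K\simeq H/\eps$ linear heads and touches at most $1+\log K$ of them per transition on average. Its first head is exactly \LTD.

On the theoretical side, we prove the following. Here $\lambda$ is a lower bound on the eigenvalues of the feature covariance.
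\begin{itemize}
\item \ALG{} reaches accuracy $\eps$, beyond the usual approximation error, with
\[
O\Big(\frac{H^3}{\lambda\eps^2}\Big)\ \text{transitions}\qquad\text{and}\qquad\widetilde O\Big(\frac{dH^3}{\lambda\eps^2}\Big)\ \text{operations in total}
\]
(Theorem~\ref{thm:main}). This many transitions are needed for the mean alone. The running time implied by \cite{peng25,jin25} is of order $dH^7/(\lambda\eps^4)$; see Table~\ref{tab}.
\item The TD noise obeys a conservation law across scales (Theorem~\ref{thm:noise}). Because of it, skipping updates does not cost even a logarithmic factor in samples.
\item For any function class with an online regression oracle, distributional policy evaluation reduces to $O(\ell)$ scalar oracle calls per transition (Theorem~\ref{thm:general}). The statistical term is at most $\ell$ times the one the same reduction gives for the mean.
\item For realizable returns with bounded densities, the same cost per transition gives the rate $\widetilde O(T^{-1/2})$ in the Kolmogorov distance (Theorem~\ref{thm:ks}).
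\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Target & Method & Transitions & Operations per transition\\
\midrule
Distribution & \LCTD{} \cite{peng25} & $\widetilde O\big(H^4\lambda^{-1}(\eps^{-2}+\lambda^{-1})\big)$ & $dH^3/\eps^2$\\
Distribution & Variance reduced \cite{jin25} & $\widetilde O\big(H^4\lambda^{-1}\eps^{-2}\big)$ & $dH^3/\eps^2$\\
Distribution & \ALG{} (this paper) & $O\big(H^3\lambda^{-1}\eps^{-2}\big)$ & $d\log(eH/\eps)+\mathrm{polylog}$\\
\midrule
Mean & Any method & $\Omega\big(H^3\lambda^{-1}\eps^{-2}\big)$ & $d$ for \LTD\\
\bottomrule
\end{tabular}
\caption{Worst-case orders. The first two rows use the estimate $\|\theta^\star\|_{V_1}=O(H)$ and the grid size $K\simeq H^3/\eps^2$ from \cite{peng25}. The lower bound is for $\lambda=1/d$ (Proposition~\ref{prop:lower}).}
\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:background} describes the setting. Section~\ref{sec:alg} states the conservation law and derives \ALG. Section~\ref{sec:analysis} gives the guarantees, Section~\ref{sec:outline} proves the key steps, and Section~\ref{sec:conclusion} concludes. The appendices contain related work and all remaining proofs.

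\section{Backgrounds}\label{sec:background}

\subsection{Policy Evaluation}
Fix an MDP with Polish state space $\cS$, rewards in $[0,1]$ and discount factor $\gamma\in[1/2,1)$. Fix a policy and a stationary distribution $\mu$ of the resulting chain. A \emph{transition} $(s,r,s')$ consists of a state $s\sim\mu$, and the reward and next state obtained by following the policy for one step. Thus $s'\sim\mu$. The reward and the next state may be dependent. As in the generative model of \cite{peng25}, the learner receives independent transitions $(s_t,r_t,s_t')$, $t=1,\dots,T$. The return $G^\pi(s)\in[0,H]$ is the discounted sum of rewards from $s$, and its mean is $V^\pi(s)$.

\paragraph{Linear TD Learning.}
The feature map $\phi\colon\cS\to\R^d$ satisfies
\[
|\phi(s)|\le1,\qquad \Sigma:=\E[\phi(s)\phi(s)^\top]\succeq\lambda I
\]
for a known $\lambda>0$. We assume that the span of the features contains the constant function. \LTD{} estimates $V^\pi$ by $\phi^\top\psi$, using the update
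\[
\psi_t=\psi_{t-1}+\alpha_t\phi(s_t)\big(r_t+\gamma\phi(s'_t)^\top\psi_{t-1}-\phi(s_t)^\top\psi_{t-1}\big).
\]

\subsection{Distributional Policy Evaluation}
We rescale returns to $[-1,1]$ and let $\eta^\pi(s)$ be the law of $2G^\pi(s)/H-1$. The map $g\mapsto r+\gamma g$ becomes
\[
b_r(z)=\gamma z+(1-\gamma)(2r-1),
\]
which sends $[-1,1]$ into itself. We identify distributions with their cumulative distribution functions (CDFs). Linear approximations of CDFs need not be monotone, so we allow any element of the Hilbert space $\cH$ with norm
\[
\|F\|_\cH^2=\int_{-1}^1\frac{F(z)^2}{\sqrt{1-z^2}}\,dz=\int_0^\pi F(\cos\vartheta)^2\,d\vartheta .
\]
Such a \emph{generalized CDF} is extended by $0$ to the left of $-1$ and by $1$ to the right of $1$. The Wasserstein, Cram\'er and Kolmogorov distances, in the original units of return, are
\[
W_1(F,F')=\frac H2\int_{-1}^1|F-F'|,\qquad \ell_2^2(F,F')=\frac H2\int_{-1}^1(F-F')^2,\qquad \KS(F,F')=\sup|F-F'|.
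\]
The distributional Bellman operator is $(\cT\eta)(s)=\E[\eta(s')\circ b_r^{-1}\mid s]$, and $\cT\eta^\pi=\eta^\pi$.

\paragraph{The Projected Bellman Equation.}
Let $\Pi$ project each function $s\mapsto\eta(s)(z)$ onto the span of the features in $L^2(\mu)$. The equation $\eta=\Pi\cT\eta$ is the projected Bellman equation of \cite{peng25} without the grid. Its solution has the following properties, proved in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:fixed}
The operator $\Pi\cT$ has a unique fixed point $\eta^\star$ in $L^2(\mu;\cH)$, and
\[
\eapp:=W_{1,\mu}(\eta^\star,\eta^\pi)\le H\,\ell_{2,\mu}(\Pi\eta^\pi,\eta^\pi).
\]
Moreover, $\|\eta^\star-\eta\|_{\cH,\mu}\le5\sqrt\pi$ for every family $\eta$ of probability distributions on $[-1,1]$.
\end{proposition}

The first bound is the grid-free form of \cite[Proposition 3.2]{peng25}, where the squared error has an additional term $H^3/K$. We call the problem \emph{realizable} if $\Pi\eta^\pi=\eta^\pi$. In that case $\eta^\star=\eta^\pi$.

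\section{Chebyshev TD Learning}\label{sec:alg}

Let $\Ch_j(\cos\vartheta)=\cos j\vartheta$ be the Chebyshev polynomials. The \emph{moments} of a generalized CDF are
\[
m_j(F)=1-\int_{-1}^1\Ch_j'(z)F(z)\,dz,\qquad m(F)=(m_j(F))_{j=1}^K .
\]
If $F$ is the CDF of a signed measure $\nu$ of mass one, then $m_j(F)=\int\Ch_j\,d\nu$. Since $\Ch_j\circ b_r$ has degree $j$, we may write $\Ch_j\circ b_r=c_j(r)+\sum_{i=1}^jY_{ji}(r)\Ch_i$. A change of variables gives
\begin{equation}\label{eq:closed}
m(F\circ b_r^{-1})=c(r)+Y(r)\,m(F),
\end{equation}
where $Y(r)\in\R^{K\times K}$ is lower triangular. So the first $J$ targets depend only on the first $J$ moments. This is the well-known Bellman closedness of moments \cite{sobel82,rowland19}, and it removes the first obstacle.

For $x\in\R^K$, let $\nu_x$ be the signed measure with density $\big(1+2\sum_{j\le K}x_j\Ch_j(z)\big)/(\pi\sqrt{1-z^2})$. It has mass one, its first $K$ moments are $x$, and its other moments vanish. We decode $x$ with the Jackson damping factors \cite{weisse06}:
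\[
\cD x=\nu_{(g_jx_j)_{j\le K}},\qquad g_j=\frac{(K+2-j)\cos\frac{j\pi}{K+2}+\sin\frac{j\pi}{K+2}\cot\frac{\pi}{K+2}}{K+2}.
\]
Then $W_1(\cD x,\cD x')\le\frac H2\|x-x'\|_{(1)}$ by Lemma~\ref{lem:decode}. The squared error of head $j$ therefore has weight $j^{-2}$.

The moments of the fixed point are linear in the features, so $m^\star_j(s):=m_j(\eta^\star(s))=\phi(s)^\top\theta^\star(j)$ for some $\theta^\star(j)\in\R^d$. Their TD errors are
\[
\delta^\star=c(r)+Y(r)m^\star(s')-m^\star(s),\qquad\sigma_j^2=\E[(\delta_j^\star)^2].
\]
By triangularity, $\sigma_j$ does not depend on $K\ge j$. The equation $\eta^\star=\Pi\cT\eta^\star$ gives $\E[\phi(s)(\eta^\star(s')\circ b_r^{-1}-\eta^\star(s))]=0$. Integrating against $\Ch_j'$ yields
\begin{equation}\label{eq:orth}
\E[\phi(s)\delta_j^\star]=0\qquad\text{for every }j.
\end{equation}

Suppose head $j$ is updated with probability $q_j$, and the update is multiplied by $1/q_j$ to keep it unbiased. The expected number of updated heads is $\sum_jq_j$, and the weighted variance of the resulting TD errors is $\sum_j\sigma_j^2/(j^2q_j)$. The next theorem shows that $q_j=1/j$ keeps this variance of order $1-\gamma$, which removes the second obstacle.

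\begin{theorem}[Conservation of TD Noise]\label{thm:noise}
In the setting of Section~\ref{sec:background},
\[
\sum_{j=1}^\infty\frac{\sigma_j^2}{j}\le\frac12\log\frac1\gamma\le\frac1H .
\]
The first inequality is an equality if the problem is realizable and the laws $\eta^\pi(s)$ have uniformly bounded densities.
\end{theorem}

The proof is in Section~\ref{sec:energy}. In the equality case, the rewards and transitions decide how the noise is spread over scales, but they have no effect on its total.

We now define the algorithm. Let $\Theta_t=(\theta_t(1),\dots,\theta_t(K))\in\R^{d\times K}$, with $\Theta_0=0$. At step $t$, draw a fresh uniform variable $u_t\in(0,1]$ and put $J_t=\min\{K,\lfloor1/u_t\rfloor\}$. Then $\Pr(J_t\ge j)=1/j$ for $j\le K$, so $\E J_t\le\ell$. Leave the columns $j>J_t$ untouched, and for $j\le J_t$ set
\begin{equation}\label{eq:alg}
\text{\ALG:}\qquad\theta_t(j)=\theta_{t-1}(j)+\alpha_t\,j\,\phi(s_t)\big(\hat y_{t,j}-\phi(s_t)^\top\theta_{t-1}(j)\big).
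\end{equation}
Here $\hat y_{t,j}$ is the $j$-th coordinate of $c(r_t)+Y(r_t)\Theta_{t-1}^\top\phi(s'_t)$, computed to absolute accuracy $\xi$. This needs only the first $J_t$ columns of $\Theta_{t-1}$. The matrix $Y(r_t)$ is never formed, thanks to the following lemma, proved in Appendix~\ref{app:fast}.

\begin{lemma}[Fast Targets]\label{lem:fast}
Given $r\in[0,1]$, $\xi\in(0,1]$ and $x_1,\dots,x_J$, the first $J$ coordinates of $c(r)+Y(r)x$ can be computed to accuracy $\xi$ with $O(J)$ memory and $O\big(J\log(2J)\log((2+J|x|)/\xi)\big)$ operations.
\end{lemma}

The parameters depend on a number $\beta\in[1/\ell,1]$, which equals $1$ except in Theorem~\ref{thm:ks}:
\begin{equation}\label{eq:params}
\alpha_t=\frac{8H}{\beta\lambda(t+t_0)},\qquad t_0=\frac{24HK}{\beta\lambda},\qquad\xi=\frac{\beta^2}{HK}.
\end{equation}
The output is $\hat\eta_T(s)=\cD\bar m_T(s)$, where $\bar m_T(s)=\bar\Theta_T^\top\phi(s)$ and $\bar\Theta_T$ is the average of $\Theta_{t-1}$, $1\le t\le T$, with weights proportional to $t+t_0$.

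\begin{remark}[The First Head Is \LTD]
The first target is $\gamma x_1+(1-\gamma)(2r-1)$, which we compute exactly. Since $J_t\ge1$, the first column runs \LTD{} for the rescaled reward on every transition. The other heads never affect it.
\end{remark}

\begin{remark}[The Frequency $1/j$ Is Critical]
If $q_j=o(1/j)$, then $\sum_j\sigma_j^2/(j^2q_j)$ is unbounded over MDPs with a given $\gamma$. To see this, take one state and rewards uniform on $[0,h]$. As $h\to0$, each fixed $\sigma_j$ tends to zero, while $\sum_j\sigma_j^2/j$ stays equal to $\frac12\log(1/\gamma)$. The noise thus moves to indices at which $1/(jq_j)$ is arbitrarily large.
\end{remark}

\begin{remark}[Proper Outputs]
As with \LCTD, the output is a signed measure. Clipping its CDF to $[0,1]$ and rearranging it monotonically gives a probability distribution. This increases neither $W_1$ nor $\KS$ to the true CDF \cite{chernozhukov09}.
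\end{remark}

\section{Non-Asymptotic Statistical and Computational Analysis}\label{sec:analysis}

\subsection{\texorpdfstring{$L^2$}{L2} Convergence and Running Time}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a universal constant $C$ such that, for all $K,T\ge1$, \ALG{} with $\beta=1$ satisfies
\[
\E^{1/2}\big[W_{1,\mu}^2(\hat\eta_T,\eta^\pi)\big]\le\eapp+C\bigg(\sqrt{\frac{H^3}{\lambda T}}+\frac HK+\frac{H^2K}{\lambda T}\bigg).
\]
It stores $O(dK)$ numbers. Apart from $O(dK)$ operations at the start and the end, its expected number of operations per transition is
\[
O\big(d\,\ell+\ell^2\log(KH/\lambda)\big),\qquad\ell=\log(eK).
\]
\end{theorem}

The three terms in parentheses come from noise, truncation and initialization. The choice $K\simeq\sqrt{\lambda T/H}$ balances all three, which gives the following corollary.

\begin{corollary}\label{cor:main}
For every $\eps\in(0,H]$, there are $K\simeq H/\eps$ and $T\simeq H^3/(\lambda\eps^2)$ such that $\E^{1/2}[W_{1,\mu}^2(\hat\eta_T,\eta^\pi)]\le\eapp+\eps$. The expected total number of operations is
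\[
O\bigg(\frac{H^3}{\lambda\eps^2}\Big(d\log\frac{eH}{\eps}+\log^2\frac{eH}{\eps}\cdot\log\frac{H^2}{\lambda\eps}\Big)\bigg).
\]
\end{corollary}

To compare with the mean, we record a lower bound of a standard type; see \cite{azar13}. Appendix~\ref{app:lower} proves it in our sampling model and norm.

\begin{proposition}\label{prop:lower}
Let $d$ be even and $T\ge dH$. There is a family of realizable problems with $d$ features and $\lambda=1/d$ on which every estimator $\hat V$ based on $T$ transitions has $\sup\E\|\hat V-V^\pi\|_\mu^2\gtrsim H^3/(\lambda T)$.
\end{proposition}

\begin{remark}[Comparison with the Mean]
In the worst case, any method for the value function needs order $H^3/(\lambda\eps^2)$ transitions. Running \LTD{} on them, or just reading them as dense vectors, takes order $dH^3/(\lambda\eps^2)$ operations. \ALG{} learns the whole distribution within a constant factor of the first quantity and a polylogarithmic factor of the second.
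\end{remark}

\subsection{Convergence with High Probability and Markovian Samples}

\begin{corollary}\label{cor:whp}
Let $\eps\in(0,H]$ and $\delta\in(0,1)$. Run \ALG{} on $N=\lceil32\log(1/\delta)\rceil$ disjoint blocks of $T$ transitions, with suitable $K\simeq H/\eps$ and $T\simeq H^3/(\lambda\eps^2)$. Let $\tilde m(s)$ be the coordinatewise median of the $N$ vectors $\bar m_T(s)$. With probability at least $1-\delta$, we have $W_{1,\mu}(\cD\tilde m,\eta^\pi)\le\eapp+\eps$.
\end{corollary}

\begin{remark}[Markovian Setting]
Suppose the data form one trajectory, and the state kernel $P$ satisfies $\sup_s\|P^k(s,\cdot)-\mu\|_{\mathrm{TV}}\le2^{-\lfloor k/t_{\rm mix}\rfloor}$. Following \cite{samsonov24}, discard $t_{\rm mix}\lceil\log_2(NT/\delta)\rceil$ transitions before each one that is used. Given the previous used transitions, the next is within total variation $\delta/(NT)$ of a fresh sample. Corollary~\ref{cor:whp} then holds with probability $1-2\delta$.
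\end{remark}

\subsection{General Function Approximation}

The logarithmic overhead does not depend on linearity. Let $\cF$ be any class of measurable functions $\cS\to[-1,1]$. An \emph{online regression oracle} holds a predictor $f_n\colon\cS\to[-1,1]$ before seeing its $n$-th example $(s_n,y_n)$. For every sequence of $N\le T$ examples with $|y_n|\le21H$, it guarantees
\[
\sum_{n\le N}(f_n(s_n)-y_n)^2-\inf_{f\in\cF}\sum_{n\le N}(f(s_n)-y_n)^2\le R(N),
\]
where $R\ge0$ is concave and nondecreasing. For example, exponential weights achieves $R\lesssim H^2\log|\cF|$ on a finite class \cite[Chapter 3]{cbl06}.

Run $K$ copies of the oracle, and let $f_t=(f_{t,j})_{j\le K}$ be their predictors before transition $t$. Draw $J_t$ as before. For $j\le J_t$, compute the $j$-th coordinate $\hat y_{t,j}$ of $c(r_t)+Y(r_t)f_t(s'_t)$ to accuracy $\xi=1/(HK)$. Give copy $j$ the example
\begin{equation}\label{eq:general}
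\Big(s_t,\ f_{t,j}(s_t)+10H\big(\clip(\hat y_{t,j})-f_{t,j}(s_t)\big)\Big),
\end{equation}
where $\clip$ is the projection onto $[-1,1]$. Return $\hat\eta=\cD f_\tau$ for an independent uniform $\tau\in\{1,\dots,T\}$.

\begin{theorem}[Reduction to Scalar Regression]\label{thm:general}
Let $m_j^\pi(s)=m_j(\eta^\pi(s))$. The procedure~\eqref{eq:general} satisfies
\[
\E\,W_{1,\mu}^2(\hat\eta,\eta^\pi)\lesssim\frac{H^2}{T}\sum_{j=1}^K\frac{R(T/j)}{j}+\frac{H^2}{K^2}+H^3\sum_{j=1}^K\frac1{j^2}\inf_{f\in\cF}\|f-m_j^\pi\|_\mu^2 .
\]
In expectation, each transition costs at most $\ell$ oracle updates, $2\ell$ oracle predictions and $O(\ell^2\log(KH))$ other operations.
\end{theorem}

Neither convexity nor Bellman completeness of $\cF$ is assumed. For the mean alone, the proof with $K=1$ and exact targets gives the statistical term $H^2R(T)/T$. The term above is at most $\ell$ times larger. If $R(N)\propto N^p$ with $p\in(0,1]$, it is at most $1+1/p$ times larger. For a finite class it is $O(\ell H^4\log|\cF|/T)$, although the vector of heads ranges over $|\cF|^K$ candidates.

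\subsection{Convergence in the Kolmogorov Distance}

Tail probabilities and quantile levels are controlled by $\KS$, and not by $W_1$. With a bounded density, converting a $W_1$ bound directly gives only the rate $T^{-1/4}$. With linear features, \ALG{} attains the parametric rate.

\begin{theorem}\label{thm:ks}
Suppose the problem is realizable and every $\eta^\pi(s)$ has a density on $[-1,1]$ bounded by $L$. Then \ALG{} with $\beta=1/\ell$ has the costs stated in Theorem~\ref{thm:main}, and
\[
\E^{1/2}\big[\KS_\mu^2(\hat\eta_T,\eta^\pi)\big]\lesssim\sqrt{\frac{HL\,\ell^3}{\lambda T}}+\frac LK+\frac{HK\ell^2}{\lambda T}.
\]
In particular, $\widetilde O(HL/(\lambda\eps^2))$ transitions, at $\widetilde O(d)$ operations each, give accuracy $\eps\in(0,1)$.
\end{theorem}

\section{Proof Outlines}\label{sec:outline}

This section proves Theorem~\ref{thm:noise} and reduces Theorem~\ref{thm:main} to lemmas proved in the appendices.

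\subsection{Logarithmic Energy and the Noise}\label{sec:energy}
For a signed measure $\nu$ of mass one, a classical identity of potential theory (Lemma~\ref{lem:energy}) states that
\[
\sum_{j\ge1}\frac{m_j(\nu)^2}{j}=-\frac12\iint\log(2|z-z'|)\,d\nu(z)\,d\nu(z').
\]
It applies to the measures $\nu_x$, to measures with bounded densities, and to their images $(b_r)_\#\nu$ under $b_r$. The map $b_r$ multiplies every distance by $\gamma$, whatever the reward. Since $\nu$ has mass one,
\begin{equation}\label{eq:gain}
\sum_{j\ge1}\frac{m_j((b_r)_\#\nu)^2}{j}=\sum_{j\ge1}\frac{m_j(\nu)^2}{j}+\frac12\log\frac1\gamma .
\end{equation}
Take $\nu=\nu_x$, use~\eqref{eq:closed}, and drop the terms $j>K$ on the left. We obtain
\begin{equation}\label{eq:key}
\|c(r)+Y(r)x\|_{(0)}^2\le\|x\|_{(0)}^2+\frac12\log\frac1\gamma\qquad\text{for all }x\in\R^K,\ r\in[0,1].
\end{equation}
The vector $x$ need not come from a probability distribution. This is why the result survives misspecification.

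\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $y^\star=c(r)+Y(r)m^\star(s')=m^\star(s)+\delta^\star$. By~\eqref{eq:orth}, $\E[m_j^\star(s)\delta_j^\star]=0$, so $\sigma_j^2=\E(y_j^\star)^2-\E\, m_j^\star(s)^2$. Now~\eqref{eq:key} gives
\[
\sum_{j\le K}\frac{\sigma_j^2}{j}\le\E\|m^\star(s')\|_{(0)}^2+\frac12\log\frac1\gamma-\E\|m^\star(s)\|_{(0)}^2=\frac12\log\frac1\gamma,
\]
because $s$ and $s'$ have the same law. Let $K\to\infty$, and note that $\log(1/\gamma)\le(1-\gamma)/\gamma\le2/H$.

In the realizable case with uniformly bounded densities, $\sum_jm_j^\star(s)^2/j$ is bounded uniformly in $s$ by Lemma~\ref{lem:energy}. We may then sum over all $j$ and use~\eqref{eq:gain} with $\nu=\eta^\pi(s')$ in place of~\eqref{eq:key}. This gives equality.
\end{proof}

\subsection{Stability under Random Truncation}

\begin{lemma}\label{lem:contract}
For all $\beta,r\in[0,1]$ and $x\in\R^K$,
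\[
\|Y(r)x\|_{(\beta)}^2\le\gamma^{\beta/2}\|x\|_{(\beta)}^2\le\Big(1-\frac\beta{2H}\Big)\|x\|_{(\beta)}^2 .
\]
\end{lemma}
\begin{proof}
For $\beta=0$, replace $x$ by $ax$ in~\eqref{eq:key}, divide by $a^2$ and let $a\to\infty$. For $\beta=1$, apply both parts of Lemma~\ref{lem:parseval} to $\nu_x$ and $\nu_0$, and drop the moments beyond $K$.

For other $\beta$, let $N=\operatorname{diag}(1,\dots,K)$. The matrix $N^{-(1+w)/2}Y(r)N^{(1+w)/2}$ is analytic in $w\in\mathbb C$, and its spectral norm depends only on $\operatorname{Re}w$. That norm is at most $1$ at $w=0$ and at most $\gamma^{1/4}$ at $w=1$. By the three-lines theorem it is at most $\gamma^{\beta/4}$ at $w=\beta$. The second inequality is Bernoulli's.
\end{proof}

These norms are diagonal in the heads. We can therefore account for each head at its own update frequency, and use the contraction only after summing over heads. Appendix~\ref{app:sa} does this and proves the following bound.

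\begin{lemma}\label{lem:sa}
With the parameters~\eqref{eq:params},
\[
\E\|\bar m_T-m^\star\|_{(\beta),\mu}^2\le\frac{384H^2}{\beta^2\lambda T}\sum_{j\le K}\frac{\sigma_j^2}{j^\beta}+\frac{1152H^2K^2}{\beta^2\lambda^2T^2}\|m^\star\|_{(\beta),\mu}^2+\frac{160\beta}{K^2}.
\]
\end{lemma}

\subsection{Proof of the Main Theorem}
The arcsine law $\nu_0$ has all moments equal to zero. Proposition~\ref{prop:fixed} and Lemma~\ref{lem:parseval}(a) therefore give
\begin{equation}\label{eq:mstar}
\|m^\star\|_{(1),\mu}^2\le\tfrac\pi2\cdot25\pi\le124 .
\end{equation}
Lemma~\ref{lem:sa} with $\beta=1$ and Theorem~\ref{thm:noise} now yield
\begin{equation}\label{eq:momerr}
\E\|\bar m_T-m^\star\|_{(1),\mu}^2\lesssim\frac H{\lambda T}+\frac{H^2K^2}{\lambda^2T^2}+\frac1{K^2}.
\end{equation}
For any $x\colon\cS\to\R^K$, Lemma~\ref{lem:decode}(b,c) and Proposition~\ref{prop:fixed} give
\begin{equation}\label{eq:decode}
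W_{1,\mu}(\cD x,\eta^\pi)\le\frac H2\|x-m^\star\|_{(1),\mu}+\eapp+\frac{\pi(1+5\pi)H}{2K}.
\end{equation}
Combining~\eqref{eq:momerr} and~\eqref{eq:decode} proves the error bound in Theorem~\ref{thm:main}. The operations are counted in Appendix~\ref{app:time}.

\section{Conclusions}\label{sec:conclusion}

With linear function approximation, the return distribution can be learned at the worst-case sample cost of the value function and, up to logarithms, at its computational cost. Two facts make this possible. Low moments can be bootstrapped without the high ones, and the total TD noise across scales is bounded in terms of the discount factor alone. The logarithmic overhead persists for general function classes.

Some costs remain. The memory, and the time to evaluate all heads at a new state, are of order $dH/\eps$. The step size uses a lower bound on the feature covariance. We do not claim that the dependence on $H$ in Theorem~\ref{thm:general} is optimal, and we do not know whether another algorithm can make the overhead constant.

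\appendix

\section{Chebyshev Moments}

\begin{lemma}\label{lem:parseval}
For generalized CDFs $F,F'$ and $r\in[0,1]$:
\begin{enumerate}
\item[(a)] $\sum_{j\ge1}j^{-2}(m_j(F)-m_j(F'))^2=\frac\pi2\|F-F'\|_\cH^2$;
\item[(b)] $\|F\circ b_r^{-1}-F'\circ b_r^{-1}\|_\cH^2\le\sqrt\gamma\,\|F-F'\|_\cH^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=F-F'$. Substituting $z=\cos\vartheta$ gives
\begin{equation}\label{eq:sine}
m_j(F)-m_j(F')=-j\int_0^\pi h(\cos\vartheta)\sin j\vartheta\,d\vartheta .
\end{equation}
So (a) is Parseval's identity for sine series. The left side of (b) equals $\int_{-1}^1h(z)^2\gamma(1-b_r(z)^2)^{-1/2}dz$. Concavity of $1-z^2$ gives $1-b_r(z)^2\ge\gamma(1-z^2)$, and (b) follows.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\nu$ be a signed measure of mass one on $[-1,1]$ such that $\log|z-z'|$ is integrable with respect to $|\nu|\otimes|\nu|$. Then
\[
\sum_{j\ge1}\frac{m_j(\nu)^2}j=-\frac12\iint\log(2|z-z'|)\,d\nu(z)\,d\nu(z').
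\]
\end{lemma}
\begin{proof}
Let $z=\cos\vartheta$, $z'=\cos\varphi$ and $u\in[1/2,1)$. The power series of the logarithm gives
\[
\sum_{j\ge1}\frac{u^j}j\Ch_j(z)\Ch_j(z')=-\frac12\log\Big(|1-ue^{\mathrm i(\vartheta-\varphi)}|\,|1-ue^{\mathrm i(\vartheta+\varphi)}|\Big).
\]
At $u=1$, the product inside the logarithm equals $4|\sin\frac{\vartheta-\varphi}2\sin\frac{\vartheta+\varphi}2|=2|z-z'|$. Since $|1-ue^{\mathrm ia}|^2=(1-u)^2+u|1-e^{\mathrm ia}|^2$, the product always lies between $|z-z'|$ and $4$. Integrate against $\nu\otimes\nu$ and let $u\uparrow1$. Monotone convergence applies on the left and dominated convergence on the right.
\end{proof}

The hypothesis holds for bounded densities. It holds for $\nu_x$ because $\nu_x$ has a bounded density in $\vartheta$ and $\log|\sin|$ is locally integrable. It is preserved by $b_r$.

\begin{lemma}[Decoding]\label{lem:decode}
Let $\nu$ be a probability distribution on $[-1,1]$ with CDF $F_\nu$, let $F$ be a generalized CDF, and let $x,x'\in\R^K$.
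\begin{enumerate}
\item[(a)] $W_1(\cD m(\nu),\nu)\le\frac{\pi H}{2K}$. If $\nu$ has a density bounded by $L$, then $\KS(\cD m(\nu),\nu)\le\pi L/K$.
\item[(b)] $W_1(\cD x,\cD x')\le\frac H2\|x-x'\|_{(1)}$ and $\KS(\cD x,\cD x')\le\frac2\pi\sum_{j\le K}|x_j-x_j'|/j$.
\item[(c)] $W_1(\cD m(F),\nu)\le W_1(F,\nu)+\frac{\pi H}{2K}\big(1+\sqrt\pi\,\|F-F_\nu\|_\cH\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U\in[-\pi,\pi]$ have density proportional to $\big|\sum_{k=0}^K\sin\big(\frac{(k+1)\pi}{K+2}\big)e^{\mathrm iku}\big|^2$. This is the Jackson kernel of \cite{weisse06}. It is symmetric, and $\E\cos jU$ equals $g_j$ for $j\le K$ and $0$ for $j>K$. In particular $|g_j|\le1$. Since $g_1=\cos\frac\pi{K+2}$, the variable $\omega=2|\sin(U/2)|$ satisfies $\E\omega\le\sqrt{2(1-g_1)}\le\pi/K$.

(a) Let $Z\sim\nu$ be independent of $U$, and put $Z'=\cos(\arccos Z+U)$. Then $\E\Ch_j(Z')=m_j(\nu)\E\cos jU$ for every $j$. Moments determine a measure on $[-1,1]$, so $Z'$ has law $\cD m(\nu)$. The bound $|Z'-Z|\le\omega$ gives the first claim. It also gives $\E F_\nu(z-\omega)\le\Pr(Z'\le z)\le\E F_\nu(z+\omega)$, and hence the second.

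(b) The CDF of $\cD x$ at $\cos\vartheta$ is
\begin{equation}\label{eq:cdf}
1-\frac\vartheta\pi-\frac2\pi\sum_{j\le K}g_jx_j\frac{\sin j\vartheta}{j},
\end{equation}
which gives the bound on $\KS$. Cauchy--Schwarz gives $\int_{-1}^1|h|\le\sqrt{\pi/2}\,\|h\|_\cH$ for any $h\in\cH$. Together with Lemma~\ref{lem:parseval}(a), this gives the bound on $W_1$.

(c) Extend $h(\vartheta)=(F-F_\nu)(\cos\vartheta)$ from $(0,\pi)$ to an odd $2\pi$-periodic function. By~\eqref{eq:sine} and~\eqref{eq:cdf}, the CDFs of $\cD m(F)$ and $\cD m(\nu)$ differ at $\cos\vartheta$ by $\E h(\vartheta+U)$. Since $|\sin(\vartheta-U)|\le|\sin\vartheta|+\omega$,
\[
\int_0^\pi|\E h(\vartheta+U)|\sin\vartheta\,d\vartheta\le\frac12\int_{-\pi}^\pi|h(\vartheta)|\,\E|\sin(\vartheta-U)|\,d\vartheta\le\int_0^\pi|h(\vartheta)|\Big(\sin\vartheta+\frac\pi K\Big)d\vartheta .
\]
Multiply by $H/2$, use $\int_0^\pi|h|\le\sqrt\pi\|F-F_\nu\|_\cH$, and add the bound in (a).
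\end{proof}

\section{Related Work}

\paragraph{Distributional Reinforcement Learning.}
Linear distributional TD methods were introduced in \cite{bellemare19,lyle19,bdr23}. The finite-sample analyses \cite{peng25,jin25} are the closest to our setting, and their algorithms update every atom at every step. Implicit quantile networks \cite{dabney18} sample a few quantile levels per update, but we know of no comparable guarantee for them. For tabular problems, Kolmogorov bounds for a model-based estimator appear in \cite{zhang25}, and online inference is studied in \cite{peng26}.

Bellman equations for moments go back to \cite{sobel82}; see \cite{rowland19} for a general treatment and \cite{tamar16} for linear TD learning of the second moment. Without random truncation, our update is the Sketch-TD rule of \cite{wenliang24} with Chebyshev sketches and linear heads. The recent work \cite{closed26} gives tabular sample bounds for Bellman-closed statistics. It reuses a batch of data, and its stated cost per state and iteration is quadratic in the number of statistics. Characteristic functions are used in \cite{farahmand19,cai26}, and \cite{cai26} proves contraction in frequency-weighted norms analogous to those of Lemma~\ref{lem:contract}. To our knowledge, neither Theorem~\ref{thm:noise} nor a distributional TD guarantee with logarithmic overhead has appeared before.

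\paragraph{Moment Matching and Randomized Truncation.}
Musco et al.\ \cite{musco24} proved that Chebyshev moment errors with weights $j^{-2}$ control $W_1$. They used this to estimate high moments less accurately in spectral density estimation. The $W_1$ bounds in Lemma~\ref{lem:decode}(a,b) are a form of their result, and the decoder is the kernel polynomial method \cite{weisse06}. Spending fewer samples on finer scales is the principle of multilevel Monte Carlo \cite{giles08} and of its randomized form \cite{rhee15}. Randomly truncated Chebyshev series are used for stochastic gradients in \cite{han18}. In these works the moments or levels can be sampled directly. Here returns are never observed, and each head is trained on the current predictions of the others. Lemma~\ref{lem:fast} uses the nonuniform Fourier transform of \cite{anderson96}.

\paragraph{Stochastic Approximation and Online Learning.}
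The use of stationarity for contraction is due to \cite{tvr97}. Lemma~\ref{lem:sa} adapts the mean-square analysis of \cite{bhandari18} and the weighted averaging of \cite{lacoste12}. Regret analyses of TD learning go back to \cite{schapire96}, and our oracle model follows \cite{foster20}.

\section{Omitted Proofs in Sections~\ref{sec:background} and~\ref{sec:alg}}

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
By Lemma~\ref{lem:parseval}(b), Jensen's inequality and stationarity, $\cT$ is a $\gamma^{1/4}$-contraction on $L^2(\mu;\cH)$. The map $\Pi$ is an orthogonal projection on this space. Hence $\Pi\cT$ has a unique fixed point.

The same argument without the weight shows that $\cT$ is a $\sqrt\gamma$-contraction for $\ell_{2,\mu}$, and $\Pi$ is also orthogonal for this distance. By Pythagoras,
\[
\ell_{2,\mu}^2(\eta^\star,\eta^\pi)=\ell_{2,\mu}^2(\Pi\cT\eta^\star,\Pi\cT\eta^\pi)+\ell_{2,\mu}^2(\Pi\eta^\pi,\eta^\pi)\le\gamma\,\ell_{2,\mu}^2(\eta^\star,\eta^\pi)+\ell_{2,\mu}^2(\Pi\eta^\pi,\eta^\pi).
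\]
Since $W_1^2\le H\ell_2^2$, the bound on $\eapp$ follows.

Let $\eta_u(s)$ be the uniform law on $[-1,1]$ for every $s$. The features span the constants, so $\Pi\eta_u=\eta_u$. The CDFs of the uniform law and of its image under $b_r$ differ by at most $1-\gamma$. Therefore
\[
\|\eta^\star-\eta_u\|_{\cH,\mu}\le\gamma^{1/4}\|\eta^\star-\eta_u\|_{\cH,\mu}+\sqrt\pi(1-\gamma).
\]
As $1-\gamma^{1/4}\ge(1-\gamma)/4$, we get $\|\eta^\star-\eta_u\|_{\cH,\mu}\le4\sqrt\pi$. Any two CDFs of probability distributions are within $\sqrt\pi$ in $\cH$, which proves the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:fast}}\label{app:fast}
By triangularity we may take $K=J$. The $j$-th target is $y_j=\int\Ch_j\circ b_r\,d\nu_x$. This is the integral of a polynomial of degree at most $2J$ against the arcsine law. Let $N$ be the power of two with $J<N\le2J$. Gauss--Chebyshev quadrature with $N$ nodes is exact up to degree $2N-1$, so
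\[
y_j=\operatorname{Re}\sum_{n=0}^{N-1}a_ne^{\mathrm ij\varphi_n},\qquad a_n=\frac1N\Big(1+2\sum_{k\le J}x_k\cos k\vartheta_n\Big),
\]
where $\vartheta_n=(2n+1)\pi/(2N)$ and $\varphi_n=\arccos b_r(\cos\vartheta_n)$. One fast Fourier transform of length $4N$ gives all the $a_n$.

Write $\varphi_n=2\pi k_n/(4N)+h_n/N$ with $k_n$ an integer and $|h_n|\le1$. Since $|jh_n/N|\le1$, Taylor's theorem gives
\[
\bigg|y_j-\operatorname{Re}\sum_{p<P}\frac{(\mathrm ij/N)^p}{p!}\sum_na_nh_n^p\,e^{2\pi\mathrm ijk_n/(4N)}\bigg|\le\frac{\sum_n|a_n|}{P!}\le\frac{1+2J|x|}{P!}.
\]
For each $p$, we group the terms by $k_n$ and obtain the inner sums for all $j$ with one transform of length $4N$. The workspace is reused across $p$. Taking $P=O(\log((2+J|x|)/\xi))$ proves the lemma.\qed

The transforms involve only numbers of size $O(1+J|x|)$. In particular, the method avoids the exponentially large coefficients that a conversion to monomials would create.

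\section{Omitted Proofs in Sections~\ref{sec:analysis} and~\ref{sec:outline}}

\subsection{Proof of Lemma~\ref{lem:sa}}\label{app:sa}
Put $v_j=j^{-1-\beta}$, $\rho=\beta/(2H)$, $S=\sum_{j\le K}j^{-\beta}\sigma_j^2$ and $\Delta_t(j)=\theta_t(j)-\theta^\star(j)$. Define
\[
V_t=\E\sum_jv_j|\Delta_t(j)|^2,\qquad\cE_t=\E\sum_jv_j\Delta_t(j)^\top\Sigma\Delta_t(j).
\]
Then $\lambda V_t\le\cE_t\le V_t$ and $\cE_0=\|m^\star\|_{(\beta),\mu}^2$.

\paragraph{One Step.}
Fix $t$ and write $I_j=\mathbf 1\{j\le J_t\}$. Let $D_j=\phi(s_t)^\top\Delta_{t-1}(j)$, $D_j'=\phi(s_t')^\top\Delta_{t-1}(j)$ and $Q=Y(r_t)D'$. When $I_j=1$, the TD error in~\eqref{eq:alg} is
\[
\hat\delta_j=\delta_j^\star+(Q_j-D_j)+e_j,\qquad|e_j|\le\xi .
\]
We expand the square, and use $|\phi|\le1$ and $3\alpha_tj\le1$:
\begin{align*}
\frac{|\Delta_t(j)|^2-|\Delta_{t-1}(j)|^2}{\alpha_t}&\le jI_j\big[2D_j\hat\delta_j+\alpha_tj\hat\delta_j^2\big]\\
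&\le jI_j\big[2D_j\delta_j^\star+2D_j(Q_j-D_j)+2\xi|D_j|+(Q_j-D_j)^2+3\alpha_tj(\delta_j^\star)^2+\xi^2\big]\\
&\le jI_j\Big[2D_j\delta_j^\star+Q_j^2-D_j^2+3\alpha_tj(\delta_j^\star)^2+\frac\rho4D_j^2+\frac{5\xi^2}\rho\Big].
\end{align*}
The last bracket is a function of $\Theta_{t-1}$ and the transition. It is therefore independent of $I_j$, and $\E[jI_j]=1$. By~\eqref{eq:orth}, $\E[D_j\delta_j^\star]=0$. By Lemma~\ref{lem:contract} and stationarity, $\E\|Q\|_{(\beta)}^2\le(1-\rho)\cE_{t-1}$. Also $\sum_jv_j\le2/\beta$. Multiplying by $v_j$, summing and taking expectations gives
\begin{equation}\label{eq:step}
\frac{V_t-V_{t-1}}{\alpha_t}\le-\frac{3\rho}4\cE_{t-1}+3\alpha_tS+\frac{40\rho\beta}{K^2}.
\end{equation}

\paragraph{Telescoping.}
Let $n_t=t+t_0$, so that $\alpha_t=4/(\rho\lambda n_t)$. Multiply~\eqref{eq:step} by $4n_t/\rho$. Using $3\cE_{t-1}\ge\cE_{t-1}+2\lambda V_{t-1}$ and $n_t^2-2n_t\le n_{t-1}^2$, we get
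\[
\lambda n_t^2V_t-\lambda n_{t-1}^2V_{t-1}+n_t\cE_{t-1}\le\frac{48S}{\rho^2\lambda}+\frac{160\beta}{K^2}n_t .
\]
Summing over $t\le T$ yields
\begin{equation}\label{eq:tele}
\lambda n_T^2V_T+\sum_{t\le T}n_t\cE_{t-1}\le t_0^2\cE_0+\frac{48ST}{\rho^2\lambda}+\frac{160\beta}{K^2}\sum_{t\le T}n_t .
\end{equation}
Divide by $\sum_{t\le T}n_t\ge T^2/2$ and apply Jensen's inequality to the weighted average. Substituting the values of $\rho$ and $t_0$ gives the lemma.\qed

\subsection{Running Time in Theorems~\ref{thm:main} and~\ref{thm:ks}}\label{app:time}
Evaluating and updating the first $J_t$ columns costs $O(dJ_t)$, which has mean $O(d\ell)$. The average $\bar\Theta_T$ is maintained lazily. A column is constant between its updates, and the weights over such an interval form an arithmetic progression. So its running sum need only be changed when the column changes, and once at the end.

It remains to bound the cost of the targets. Let $x_t=\Theta_{t-1}^\top\phi(s'_t)\in\R^K$. By~\eqref{eq:mstar} and Theorem~\ref{thm:noise}, $\cE_0\le124K$ and $S\le K$. Inequality~\eqref{eq:tele} holds for every $T$, so for every $t$,
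\[
\lambda V_t\le\cE_0+\frac{48S}{\rho^2\lambda}+160 .
\]
Since $\beta\ge1/\ell$, it follows that $\E|x_t|^2\le2K^2(\cE_0+V_{t-1})$ is bounded by a fixed polynomial in $K$, $H$ and $1/\lambda$. The same holds for $1/\xi$. By Jensen's inequality, $\E\log((2+K|x_t|)/\xi)\lesssim\log(KH/\lambda)$.

Finally, $J_t$ is independent of $x_t$, and $\E[J_t\log(2J_t)]\lesssim\sum_{j\le K}j^{-1}\log(2j)\lesssim\ell^2$. By Lemma~\ref{lem:fast}, the targets cost $O(\ell^2\log(KH/\lambda))$ in expectation.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Take states $(i,a)$ with $1\le i\le d/2$ and $a\in\{0,1\}$, indicator features, and uniform $\mu$. The reward at $(i,a)$ is $a$. Let $\tau=\frac14\sqrt{dH/T}\le\frac14$. For $w\in\{\pm1\}^{d/2}$, the chain moves from $(i,a)$ to $(i,1-a)$ with probability $p_i=(1+w_i\tau)/(4H)$ and otherwise stays. Then $\mu$ is stationary, and the Bellman equation gives
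\[
V^\pi(i,1)=\frac H2+\frac{H}{2+\gamma(1+w_i\tau)}.
\]
Flipping $w_i$ changes this value by at least $\tau H/9$.

Use the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. It shows that the two laws of the data have divergence at most $T\cdot\frac2d\cdot\frac{\tau^2}{4H^2}\cdot16H=\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform $w$, any estimator therefore errs at $(i,1)$ by at least $\tau H/18$ with probability at least $1/4$. Summing over $i$ gives an average risk of at least $\frac18(\tau H/18)^2\gtrsim dH^3/T$.\qed

\subsection{Proof of Corollary~\ref{cor:whp}}
Let $\kappa$ be the bound on the expectation in~\eqref{eq:momerr}, including its constant. Call a run \emph{good} if $\|\bar m_T-m^\star\|_{(1),\mu}^2\le8\kappa$. Each run is good with probability at least $7/8$. By Hoeffding's inequality, at least $3N/4$ runs are good with probability at least $1-e^{-N/32}\ge1-\delta$.

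Assume this event, and fix $s$ and $j$. At least $N/2$ runs are at least as far from $m_j^\star(s)$ as the median is. At least $N/4$ of these are good. Hence $(\tilde m_j(s)-m_j^\star(s))^2$ is at most $4/N$ times the sum of the corresponding squared errors over good runs. Multiply by $j^{-2}$, sum over $j$ and integrate over $s$ to get $\|\tilde m-m^\star\|_{(1),\mu}^2\le32\kappa$. Now apply~\eqref{eq:decode}.\qed

\subsection{Proof of Theorem~\ref{thm:general}}
Put $A=10H$. The labels in~\eqref{eq:general} have absolute value at most $1+2A\le21H$. Fix comparators $f_j^\circ\in\cF$. At step $t$, define the vectors
\begin{gather*}
D=f_t(s_t)-m^\pi(s_t),\qquad D'=f_t(s_t')-m^\pi(s_t'),\qquad a=f^\circ(s_t)-m^\pi(s_t),\qquad u=a-D,\\
y^\pi=c(r_t)+Y(r_t)m^\pi(s'_t),\qquad\delta^\pi=y^\pi-m^\pi(s_t),\qquad Q=\clip\big(c(r_t)+Y(r_t)f_t(s_t')\big)-y^\pi .
\end{gather*}
By the Bellman equation, $\delta^\pi$ has mean zero given $s_t$ and the past. The entries of $y^\pi$ are moments of a probability distribution, so they lie in $[-1,1]$. Hence $|Q_j|\le|(Y(r_t)D')_j|$. Write $\cE_t=\E\|f_t-m^\pi\|_{(1),\mu}^2$. Lemma~\ref{lem:contract} and stationarity give $\E\|Q\|_{(1)}^2\le(1-\frac1{2H})\cE_t$.

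Suppose copy $j$ is updated. Its TD error is $\hat\delta_j=\delta_j^\pi+Q_j-D_j+e_j$ with $|e_j|\le\xi$. Its loss minus the loss of $f_j^\circ$ on this example is
\[
A^2\hat\delta_j^2-(u_j-A\hat\delta_j)^2=2A\hat\delta_ju_j-u_j^2 .
\]
We bound this from below using
\[
2(Q_j-D_j)u_j=D_j^2-Q_j^2-a_j^2+(Q_j-D_j+a_j)^2\ge D_j^2-Q_j^2-a_j^2,
\]
together with $2Ae_ju_j\ge-A^2\xi^2-u_j^2$ and $u_j^2\le2a_j^2+2D_j^2$. The loss difference is then at least
\[
B_{t,j}:=2A\delta_j^\pi u_j+A(D_j^2-Q_j^2)-4D_j^2-(A+4)a_j^2-A^2\xi^2 .
\]
Let $N_j$ be the number of updates of copy $j$, so $\E N_j=T/j$. The oracle guarantee gives $\sum_t\mathbf 1\{j\le J_t\}B_{t,j}\le R(N_j)$. The variable $B_{t,j}$ is independent of $J_t$, and $R$ is concave. Hence $\sum_t\E B_{t,j}\le jR(T/j)$.

Multiply by $j^{-2}/T$ and sum over $j$. The terms containing $\delta^\pi$ have mean zero, and $A/(2H)-4=1$. We obtain
\[
\frac1T\sum_{t\le T}\cE_t\le\frac1T\sum_{j\le K}\frac{R(T/j)}j+12H\|f^\circ-m^\pi\|_{(1),\mu}^2+\frac{200}{K^2}.
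\]
Take the infimum over the comparators and apply Lemma~\ref{lem:decode}(a,b). The cost bounds follow from $\E J_t\le\ell$, $\E[J_t\log(2J_t)]\lesssim\ell^2$ and Lemma~\ref{lem:fast}, since $|f_t(s'_t)|\le\sqrt K$.\qed

\subsection{Proof of Theorem~\ref{thm:ks}}
Let $p_s$ be the density of $\eta^\pi(s)$, and let $\tilde p=\gamma^{-1}p_{s'}\circ b_r^{-1}$. By realizability, $\delta_j^\star=\int\Ch_j\,(\tilde p-p_s)$. Bessel's inequality for cosine series gives
\[
\sum_{j\ge1}(\delta_j^\star)^2\le\frac\pi2\int_{-1}^1(\tilde p-p_s)^2\sqrt{1-z^2}\,dz\le\frac\pi2\int(\tilde p-p_s)^2 .
\]
The Bellman equation says that $\E[\tilde p\mid s]=p_s$. Also $\int\tilde p^2=\gamma^{-1}\int p_{s'}^2$. By stationarity,
\[
\sum_{j\ge1}\sigma_j^2\le\frac\pi2\Big(\frac1\gamma-1\Big)\E\int p_s^2\le\frac{\pi L}H .
\]
Since $|m_j^\star(s)|\le1$, we have $\|m^\star\|_{(\beta),\mu}^2\le\ell$. Lemma~\ref{lem:sa} with $\beta=1/\ell$ yields
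\[
\E\|\bar m_T-m^\star\|_{(\beta),\mu}^2\lesssim\frac{HL\ell^2}{\lambda T}+\frac{H^2K^2\ell^3}{\lambda^2T^2}+\frac1{\ell K^2}.
\]
For $j\le K$ we have $j^\beta\le e$, so Cauchy--Schwarz gives $\big(\sum_{j\le K}|x_j|/j\big)^2\le e\ell\,\|x\|_{(\beta)}^2$. The error bound now follows from Lemma~\ref{lem:decode}(a,b) and $L\ge1/2$. For the last statement, take $K\simeq L/\eps$. The running time was bounded in Appendix~\ref{app:time}.\qed

\end{document}
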